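# Near-Optimal Regret Transfer for the Multi-Label F-Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-label classifiers are often evaluated by the $F_\beta$-measure and trained with a convex surrogate loss. For $s$ labels, Zhang, Ramaswamy and Agarwal (2020) gave surrogates with $s^2+1$ scores and a square-root regret transfer bound. We determine the best possible transfer up to logarithmic factors. Normalize a surrogate so that its value at the zero score is at most one, and let $r$ denote its regret. We construct a smooth convex surrogate with $s^2+1$ scores whose $F_\beta$-regret is at most a constant times
$$\min\{r^{2/3}\ln^{10/3}(e/r),\ s\ln(es)\,r\}.$$
We also show that every normalized convex surrogate, of any dimension and with any deterministic decoder, has worst-case $F_\beta$-regret at least a constant times $\min\{r^{2/3},sr\}$. The constants depend only on $\beta$. Thus the critical exponent for bounds independent of the number of labels is $2/3$, and the best constant in a linear bound is $\widetilde\Theta(s)$.

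## 1. Introduction

In multi-label classification, each instance carries a subset of $s$ possible labels. The $F_\beta$-measure scores a predicted subset by a weighted harmonic mean of its precision and recall. Since this score is hard to optimize directly, one usually minimizes a convex surrogate loss and decodes the learned scores into subsets. A regret transfer bound says how much $F_\beta$-regret a given surrogate regret can cause.

Zhang et al. (2020) constructed calibrated surrogates of dimension $s^2+1$ and proved a square-root transfer bound for them. A general construction of Cao et al. (2025) gives a linear bound, whose constant for the $F_\beta$-measure is of order $s^2$.

In this paper, we ask for the best bound that any convex surrogate can have. Multiplying a surrogate by a large number improves its bound for free, so the scale must be fixed. We require the loss to be nonnegative, and at most one at the zero score. Up to constants depending on $\beta$, the $F_\beta$-regret at surrogate regret $r\in(0,1]$ is then bounded as follows. Section 7 explains the first two rows.

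| Surrogate | Worst-case $F_\beta$-regret |
|---|---|
| Zhang et al. (2020) | guarantee no better than $\sqrt{s\ln(es)\,r}$ |
| Cao et al. (2025) | at most $s^2r$ |
| This paper (Theorem 9) | at most $\min\{r^{2/3}\ln^{10/3}(e/r),\ s\ln(es)\,r\}$ |
| Every convex surrogate (Theorem 12) | at least $\min\{r^{2/3},\ sr\}$ |

The exponent $2/3$ comes from a stability property of optimal predictions. Grouping prediction sizes into blocks of relative width $1/m$ costs only $O(m^{-2})$ in regret. Up to this error, a linear bound holds with a constant of about $m$, and balancing $mr$ against $m^{-2}$ gives $r^{2/3}$. A volume argument shows that this trade-off cannot be avoided.

**Organization.** Section 2 reviews related work, and Section 3 fixes notation. Section 4 constructs the surrogate. Sections 5 and 6 prove the upper and lower bounds. Section 7 compares them with earlier bounds.

## 2. Related Work

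**Consistent algorithms for the $F_\beta$-measure.** Dembczyński et al. (2011) showed that $s^2+1$ statistics of the label distribution determine an optimal prediction, and Dembczyński et al. (2013) built a plug-in algorithm on them. Nowak-Vila et al. (2019) analyzed least-squares surrogates, and Zhang et al. (2020) analyzed sums of binary proper losses. Both obtained square-root bounds. Mao et al. (2024) proved label-independent square-root bounds for unnormalized losses that sum over all labelings.

**Surrogate dimension.** Zhang (2026) proved that calibrated convex surrogates for $F_1$ need $\Omega(s^2)$ scores. That paper uses a Gram representation of the Cauchy matrix, and a core of labels that makes many predictions tie. Versions of both devices appear below.

**Linear regret transfer.** Frongillo and Waggoner (2021) showed that consistent polyhedral surrogates have linear bounds. Cao et al. (2025) obtained smooth surrogates with linear bounds by adding a polyhedral term to the potential of a Fenchel–Young loss (Blondel et al., 2020). We follow this template with different potentials. Mohri and Zhong (2026) gave other smooth surrogates with linear bounds, based on sums over the output space. The need to account for scale when comparing transfer bounds was stressed by Osokin et al. (2017).

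**Deterministic rounding.** Our Lemma 3 is a form of the logarithmic backlog bound for the multi-processor cup game (Kuszmaul, 2020). We include a short proof because we need an explicit invariant polytope. Invariant regions for rounding, and their relation to lattice tilings, have been studied under the name of error diffusion (Adler et al., 2005, 2014). The covering step in our lower bound is in this spirit.

## 3. Preliminaries and Background

### 3.1 Problem Setup

We identify labelings with subsets of $[s]$ and put $b=\beta^2>0$. For a true labeling $y$ and a prediction $S$,
$$F(y,S)=\frac{(1+b)|y\cap S|}{b|y|+|S|},\qquad F(\emptyset,\emptyset)=1.$$
All constants, including those hidden in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$, depend only on $\beta$. We write $v(S)=\sum_{j\in S}v_j$ and $H_n=\sum_{i=1}^n1/i$, with $H_0=0$.

**Statistics.** Following Zhang et al. (2020), define $a_y\in\{0,1\}^{s^2+1}$ by $a_{y,0}=\mathbf 1(y=\emptyset)$ and $a_{y,jk}=\mathbf 1(j\in y,\ |y|=k)$. Let $\mathcal Q$ be the convex hull of these vectors. For $q\in\mathbb R^{s^2+1}$ and real $\lambda>0$, put
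$$T^q_j(\lambda)=\sum_{k=1}^s\frac{(1+b)q_{jk}}{bk+\lambda},\qquad F_q(S)=\sum_{j\in S}T^q_j(|S|)\quad(S\ne\emptyset),\qquad F_q(\emptyset)=q_0.$$
If $p$ is a distribution on labelings and $q=\mathbf E_p\,a_y$, then $F_q(S)=\mathbf E_pF(y,S)$. The conditional regret of $S$ is $R_q(S)=\max_{S'}F_q(S')-F_q(S)$, also written $R_p(S)$.

### 3.2 Surrogates and Regret Transfer

A convex surrogate is a function $\psi:2^{[s]}\times\mathbb R^d\to\mathbb R_+$ that is convex in its second argument. It comes with a map $\mathrm{decode}:\mathbb R^d\to2^{[s]}$. Its conditional regret is
$$r_\psi(p,u)=\mathbf E_p\psi(y,u)-\inf_{u'}\mathbf E_p\psi(y,u').$$
Let the instance space $\mathcal X$ have at least two points. For a distribution $D$ on $\mathcal X\times2^{[s]}$ and a measurable $f:\mathcal X\to\mathbb R^d$, the regrets $\mathrm{regret}^\psi_D[f]$ and $\mathrm{regret}^{F_\beta}_D[\mathrm{decode}\circ f]$ are the expectations of the conditional regrets over instances.

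**Definition 1.** A convex surrogate is *normalized* if $\psi(y,0)\le1$ for all $y$. The *transfer function* of $(\psi,\mathrm{decode})$ is
$$\omega(r)=\sup_{D,f}\big\{\mathrm{regret}^{F_\beta}_D[\mathrm{decode}\circ f]\ :\ \mathrm{regret}^\psi_D[f]\le r\big\}.$$

Our starting point is the following result.

**Theorem 2 (Zhang et al., 2020).** *Let $\psi$ be the sum of a $\lambda_0$-strongly proper composite binary loss over the $s^2+1$ coordinates of $a_y$. With plug-in decoding, for all $D$ and $f$,*
$$\mathrm{regret}^{F_\beta}_D[\mathrm{decode}\circ f]\le\frac{1+\beta^2}{\beta}\sqrt{\frac{2(\ln s+1)}{\lambda_0}\,\mathrm{regret}^\psi_D[f]}.$$

### 3.3 Basic Estimates

For $q\in\mathcal Q$ and $i=0,1,2$,
$$\|\partial_\lambda^iT^q(\lambda)\|_\infty\lesssim\lambda^{-i-1},\qquad\|\partial_\lambda^iT^q(\lambda)\|_1\lesssim\lambda^{-i}.\tag{1}$$
By convexity it suffices to check this at $q=a_y$, where $T_j^q(\lambda)=(1+b)\mathbf 1(j\in y)/(b|y|+\lambda)$.

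**A Hilbert norm.** Define
$$\|q\|_*^2=q_0^2+\sum_{j=1}^s\int_0^\infty\Big(\sum_{k=1}^sq_{jk}e^{-bkt}\Big)^2dt.$$
This is a norm because the exponentials are linearly independent, and $\|a_y\|_*^2\in\{1,1/(2b)\}$. For nonempty $S$ and $S'$,
$$\|T^q(\lambda)\|_2\lesssim\frac{\|q\|_*}{\sqrt\lambda},\qquad|F_q(S)-F_q(S')|\lesssim\|q\|_*\sqrt{\frac{|S\triangle S'|}{|S|+|S'|}}.\tag{2}$$
Both follow from $1/(bk+\lambda)=\int_0^\infty e^{-bkt}e^{-\lambda t}dt$ and Cauchy–Schwarz. For the second, use
$$\int_0^\infty\big\|\mathbf 1_Se^{-|S|t}-\mathbf 1_{S'}e^{-|S'|t}\big\|_2^2\,dt=1-\frac{2|S\cap S'|}{|S|+|S'|}.$$

**Deficiency.** For $v\in\mathbb R^n$ and $S\subseteq[n]$, let
$$\mathrm{def}_v(S)=\max_{|S'|=|S|}v(S')-v(S).$$
This is the largest value of $\sum(v_j-v_i)$ over families of disjoint *swaps* $(i,j)\in S\times S^c$. As a function of $v$, it is convex and 1-Lipschitz for $\|\cdot\|_1$.

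**Bregman divergence.** For a finite convex function $G$ with directional derivative $G'$, let
$$\mathcal B_G(q,\hat q)=G(q)-G(\hat q)-G'(\hat q;q-\hat q).$$
This is nonnegative and additive in $G$. Suppose that $g$ is convex, differentiable and nondecreasing in each coordinate, and that $V$ has convex coordinates. Then $g\circ V$ is convex. The chain rule and the inequality $V'(\hat q;q-\hat q)\le V(q)-V(\hat q)$ give
$$\mathcal B_{g\circ V}(q,\hat q)\ge\mathcal B_g(V(q),V(\hat q)).\tag{3}$$

## 4. A Convex Calibrated Surrogate for $F_\beta$

Our surrogate is generated by a sum of convex potentials. A polyhedral potential $G_0$ gives the linear bound. Further potentials $G_m$, one for each resolution $m$, give the bound independent of $s$.

### 4.1 The Polyhedral Potential

The function $h(i)=|i|H_{|i|}$ is convex on the integers. For $l\in[s]$ and $0\le k\le s$, put
$$W_l(k)=\Big(1-\frac ks\Big)h(l)+\frac ks\,h(s-l)-h(k-l).$$
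Then $W_l$ is concave, vanishes at $0$ and $s$, and satisfies $0\le W_l(k)\le(l+k)H_s$. Define the polytope
$$Z_l=\{z\in\mathbb R^s:\ z([s])=0,\ z(A)\le W_l(|A|)\text{ for all }A\subseteq[s]\}.$$

**Lemma 3.** *Let $z\in Z_l$, and let $x\in[0,1]^s$ have sum $l$. If $S$ indexes $l$ largest entries of $z+x$, then $z+x-\mathbf 1_S\in Z_l$.*

*Proof.* The coordinates sum to zero. Let $\Theta(k)$ be the sum of the $k$ largest entries of $z+x$. It is concave in $k$, and $\Theta(k)\le W_l(k)+\min(k,l)$. If $A$ omits $i$ elements of $S$ and contains $j$ elements outside $S$, then
$$(z+x-\mathbf 1_S)(A)\le\Theta(l-i)+\Theta(l+j)-\Theta(l)-(l-i).$$
When $ij=0$, the right side is at most $W_l(|A|)$. Otherwise, concavity gives $(i+j)\Theta(l)\ge j\Theta(l-i)+i\Theta(l+j)$, so the right side is at most
$$\frac{iW_l(l-i)+jW_l(l+j)+ij}{i+j}.$$
We must show that this is at most $W_l(l+j-i)$. The affine part of $W_l$ cancels, leaving
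$$ih(i)+jh(j)-(i+j)h(j-i)\ge ij.$$
By symmetry assume $j\ge i$. The left side is at least $j^2(H_j-H_{j-i})\ge ij$. ∎

Let $K$ be the polytope of linear functionals
$$\theta(q)=\sum_S\mu_SF_q(S)+\sum_{l=1}^s\langle z_l,T^q(l)\rangle,\qquad\mu\ge0,\quad\sum_S\mu_S=s+1,\quad z_l\in Z_l,\tag{4}$$
and define $G_0(q)=\max_{\theta\in K}\theta(q)$.

**Proposition 4.** *On $\mathcal Q$ we have $0\le G_0\lesssim sH_s$. For every $\theta\in K$ there is a set $S$ such that*
$$R_q(S)\le G_0(q)-\theta(q)\qquad\text{for all }q\in\mathcal Q.\tag{5}$$

*Proof.* Nonnegativity follows from $0\in Z_l$. At $q=a_y$ with $|y|=k$,
$$\langle z_l,T^q(l)\rangle\le\frac{(1+b)W_l(k)}{bk+l}\lesssim H_s.$$
The upper bound on $G_0$ follows by summing over $l$ and using convexity.

In (4), some size $l\in\{0,\dots,s\}$ carries $\mu$-mass at least one. Remove one unit of this mass. If $l=0$, take $S=\emptyset$. Otherwise the removed unit contributed $\langle x,T^q(l)\rangle$ for some $x\in[0,1]^s$ with sum $l$. Take $S$ from Lemma 3 and replace $z_l$ by $z_l+x-\mathbf 1_S$.

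In both cases, we have written $\theta(q)-F_q(S)$ in the form (4) with total mass $s$. Adding a unit of mass at any $S'$ gives a member of $K$. Hence $\theta(q)-F_q(S)+F_q(S')\le G_0(q)$. ∎

### 4.2 Smooth Selection Potentials

The set in (5) depends on $\theta$. To use one prediction at all resolutions, we need potentials that control every nearly optimal set.

For $\eta>0$ and $\kappa\in[0,\infty]$, define on $\mathbb R^n$
$$\sigma_{\kappa,\eta}(v)=\max\Big\{\langle v,z\rangle-\frac\eta2\|z\|_2^2\ :\ z\in[0,1]^n,\ \|z\|_1\le\kappa\Big\}.$$
This function is convex, differentiable and nondecreasing, and its gradient is the unique maximizer. For integers $l,L\ge1$ and $N=2^L$, let $g_{l,N}$ be the sum of $\sigma_{\kappa,\eta}$ over
$$\eta\in\{2^{-L},2^{-L+1},\dots,2^3\},\qquad\kappa\in\big(\{l,\infty\}\cup\{l(1\pm2^i):-L\le i\le2L\}\big)\cap[0,\infty].$$
There are $O(L^2)$ terms, so for $v\ge0$,
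$$0\le g_{l,N}(v)\lesssim L^2\min\{\|v\|_1,\ N\|v\|_2^2\}.\tag{6}$$

**Lemma 5.** *Let $v,\hat v\in[0,1]^n$ with $\|\hat v\|_1\le Nl$. For every $S\subseteq[n]$ of size $l$,*
$$\mathrm{def}_v(S)\lesssim\mathcal B_{g_{l,N}}(v,\hat v)+\mathrm{def}_{\hat v}(S)+lL/N.$$

*Proof.* Let $U$ index $l$ largest entries of $\hat v$, and let $t$ be the smallest of these entries. Then
$$\mathrm{def}_{\hat v}(S)=\sum_{i\in S}(t-\hat v_i)_++\sum_{j\notin S}(\hat v_j-t)_+.$$
Fix disjoint swaps attaining $\mathrm{def}_v(S)$. Assign to each swap $(i,j)$ the smallest listed $\eta$ such that
$$t-\hat v_i\le\eta/6\quad\text{and}\quad\hat v_j-t\le\eta/6.\tag{7}$$
The assigned values sum to at most $l/N+12\,\mathrm{def}_{\hat v}(S)$. Let $P_\eta$ be the set of swaps assigned $\eta$. It suffices to find, for each $\eta$, a listed $\kappa$ with
$$\sum_{(i,j)\in P_\eta}(v_j-v_i-\eta)\le6\,\mathcal B_{\sigma_{\kappa,\eta}}(v,\hat v)+18\,l/N.\tag{8}$$

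Write $\hat z=\nabla\sigma_{\kappa,\eta}(\hat v)$. Every feasible $z$ satisfies
$$\mathcal B_{\sigma_{\kappa,\eta}}(v,\hat v)\ge\langle v,z-\hat z\rangle-\frac\eta2\big(\|z\|_2^2-\|\hat z\|_2^2\big).$$
Call a swap *movable* if $\hat z_i\ge1/6$ and $\hat z_j\le5/6$. Given a family of movable swaps, form $z$ by moving mass $1/6$ from $i$ to $j$ in each. This shows that the sum of $v_j-v_i-\eta$ over the family is at most $6\mathcal B_{\sigma_{\kappa,\eta}}(v,\hat v)$.

*Case 1: $t\le2\eta/3$.* Take $\kappa=\infty$. By (7), $\hat z_j\le\hat v_j/\eta\le5/6$ for every swap in $P_\eta$. Raise each such coordinate $j$ by $1/6$ and leave the others unchanged. Since $v_i\ge0$, this gives (8).

*Case 2: $t>2\eta/3$.* For $\zeta\in[0,1]$, let $z(\zeta)$ have coordinates $\zeta+(\hat v_j-t)/\eta$, clipped to $[0,1]$. If $\zeta\le t/\eta$, then $z(\zeta)$ is the maximizer for $\kappa=\|z(\zeta)\|_1$, with Lagrange multiplier $t-\zeta\eta$. For $\zeta\in[1/3,2/3]$, all swaps in $P_\eta$ are movable at $z(\zeta)$, by (7). So (8) holds if $\|z(\zeta)\|_1$ is a listed value of $\kappa$ for some such $\zeta$.

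Put $d_j=|\hat v_j-t|/\eta$. Then
$$\|z(\zeta)\|_1-l=\sum_{j\notin U}(\zeta-d_j)_+-\sum_{j\in U}(1-\zeta-d_j)_+.$$
Let $A=\sum_{j\notin U}(1/3-d_j)_+$ and $B=\sum_{j\in U}(1/3-d_j)_+$. Since $(2/3-d_j)_+\ge2(1/3-d_j)_+$, the displayed quantity takes every value in
$$J=[A-2B,\ 2A-B]$$
as $\zeta$ ranges over $[1/3,2/3]$. The interval $J$ contains both $A-B$ and $2(A-B)$.

Each index contributing to $A$ has $\hat v_j>\eta/3$, so $A\le\|\hat v\|_1/\eta\le N^2l$. Also $B\le l$. Therefore, if $|A-B|\ge l/N$, then $J$ contains a number $\pm2^il$ with $-L\le i\le2L$, and we are done. We are also done if $0\in J$.

In the remaining case, $A>2B$ or $B>2A$, so $A+B\le3|A-B|<3l/N$. Hence at most $18l/N$ indices have $d_j\le1/6$. Discard the swaps containing such an index, at a cost of at most $18l/N$. By (7), the others satisfy $\hat v_i>t+\eta/6$ and $\hat v_j<t-\eta/6$. They are therefore movable at $z(\zeta)$ for every $\zeta\in[0,1]$.

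Finally, $\|z(0)\|_1\le l\le\|z(1)\|_1$, so $\|z(\zeta_0)\|_1=l$ for some $\zeta_0\in[0,1]$. The maximizer for $\kappa=l$ is $z(\min\{\zeta_0,t/\eta\})$. Thus (8) holds with $\kappa=l$. ∎

### 4.3 Potentials at Resolution $m$

Let $m\ge8$ be a power of two, and put $N=m^3=2^L$. Partition $[s]$ into consecutive *blocks* $I=\{l_0,\dots,l_1\}$, starting from $l_0=1$, with $l_1=\min\{s,\ l_0+\lfloor l_0/m\rfloor\}$. Successive left endpoints have ratio greater than $1+1/m$, so each interval $[\lambda,2\lambda]$ contains $O(m)$ of them. Add the block $\{0\}$, and put
$$V_I(q)=\max_{|S|\in I}F_q(S),\qquad v^q(\lambda)=\frac{\lambda}{1+b}\,T^q(\lambda).$$
For $q\in\mathcal Q$, the vectors $V(q)=(V_I(q))_I$ and $v^q(\lambda)$ have entries in $[0,1]$. Define the convex function
$$G_m(q)=g_{1,N}(V(q))+\sum_{I\ne\{0\}}\frac{g_{l_0,N}(v^q(l_0))+g_{l_0,N}(v^q(l_1))}{l_0}+m\|q\|_*^2.$$

**Proposition 6.** *On $\mathcal Q$ we have $\|V(q)\|_1\lesssim m$ and $0\le G_m(q)\lesssim m\ln^3m$.*

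*Proof.* Nonnegativity is clear. By convexity, it suffices to prove the upper bounds at $q=a_y$. If $y=\emptyset$, then $\|V(q)\|_1=1$ and $v^q=0$, and (6) gives the claim.

Let $k=|y|\ge1$. Then $V_{\{0\}}(q)=0$ and $V_I(q)\lesssim\min\{l_0/k,k/l_0\}$ for the other blocks. Summing over dyadic ranges of $l_0$ gives $\|V(q)\|_1\lesssim m$. So the first term of $G_m$ is $O(mL^2)$. For $\lambda\in\{l_0,l_1\}$,
$$\|v^q(\lambda)\|_1/l_0\lesssim\min\{1,k/l_0\},\qquad\|v^q(\lambda)\|_2^2/l_0\lesssim l_0/k.$$
By (6), block $I$ contributes $O(L^2\min\{1,\ k/l_0,\ Nl_0/k\})$. There are $O(L)$ dyadic ranges between $k/N$ and $k$, and outside them these bounds decay geometrically. The total is $O(mL^3)$. The last term of $G_m$ is $O(m)$. ∎

Since $\|V(q)\|_1\lesssim m$ and $\|v^q(\lambda)\|_1\le\lambda/b$, we can fix a power of two $m_0\ge8$, depending only on $\beta$, with the following property. For $m\ge m_0$ and $q\in\mathcal Q$, the argument of every selection potential in $G_m$ satisfies the $\ell_1$ hypothesis of Lemma 5.

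### 4.4 The Surrogate and Its Decoder

Let $\mathcal M$ be the set of powers of two in $[m_0,m_0s]$, and define
$$G=\gamma\Big(\frac{G_0}{sH_s}+\sum_{m\in\mathcal M}\frac{G_m}{m\ln^5m}\Big).$$
The sum of $\ln^{-2}m$ over powers of two converges. By Propositions 4 and 6, we can therefore choose $\gamma>0$, depending only on $\beta$, so that $0\le G\le1$ on $\mathcal Q$. Our surrogate is the Fenchel–Young loss
$$\psi(y,u)=\max_{q\in\mathcal Q}\big[\langle u,q\rangle-G(q)\big]+G(a_y)-\langle u,a_y\rangle,\qquad u\in\mathbb R^{s^2+1}.\tag{9}$$
It is nonnegative and convex, and $\psi(y,0)\le1$. Since $G$ is strongly convex, the maximizer $\hat q=\hat q(u)$ is unique, and $\psi(y,\cdot)$ has the Lipschitz gradient $\hat q(u)-a_y$.

**Decoding.** All the potentials are finite on $\mathbb R^{s^2+1}$, so subdifferentials add (Rockafellar, 1970, Theorem 23.8). Optimality of $\hat q$ thus gives
$$u=\gamma\Big(\frac{\theta}{sH_s}+\sum_{m\in\mathcal M}\frac{\xi_m}{m\ln^5m}\Big)+\nu.\tag{10}$$
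Here $\theta\in K$ satisfies $\theta(\hat q)=G_0(\hat q)$, each $\xi_m$ lies in $\partial G_m(\hat q)$, and $\langle\nu,q-\hat q\rangle\le0$ for all $q\in\mathcal Q$.

Let $\mathrm{decode}(u)$ be a set $S$ satisfying (5) for the $\theta$ of such a decomposition. The scores for which a given $S$ qualifies form a closed set, so the choice can be made measurably. Taking $q=\hat q$ in (5) shows that $\mathrm{decode}(u)$ maximizes $F_{\hat q}$. The decoder is therefore a plug-in rule in which $\theta$ breaks the ties.

## 5. Regret Transfer Bound

We first prove the stability property mentioned in the introduction. An optimal set of size $l$ consists of top entries of $T^q(l)$. When the argument of $T^q$ changes, this remains true up to a second-order error.

**Lemma 7.** *Let $q\in\mathcal Q$, and let $S$ maximize $F_q$, with $|S|=l\ge1$. For every integer $d$ with $|d|\le l/8$,*
$$\mathrm{def}_{T^q(l+d)}(S)\lesssim d^2/l^2.$$

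*Proof.* Write $T=T^q$. Take $X\subseteq S$ and $Y\subseteq S^c$ of a common size $k$, and put $w=\mathbf 1_Y-\mathbf 1_X$. We must bound $\langle T(l+d),w\rangle$. Optimality gives $\langle T(l),w\rangle\le0$. If $k\le5|d|$, then (1) gives $\langle T(l+d),w\rangle\lesssim k|d|/l^2\lesssim d^2/l^2$.

Suppose that $k>5|d|$. Let $z=(\mathbf 1_X+\mathbf 1_Y)/(2k)$ and
$$x^+=\mathbf 1_S+\tfrac23w+3dz,\qquad x^-=\mathbf 1_S+\tfrac13w-3dz.$$
These vectors lie in $[0,1]^s$ and have the positive integer sums $l\pm3d$. Each is thus a convex combination of indicators of sets of that size. By optimality of $S$,
$$\langle T(l+3d),x^+\rangle+\langle T(l-3d),x^-\rangle\le2F_q(S).$$
By (1), first-order Taylor expansions of $T$ at $l$ have remainders of $\ell_1$ norm $O(d^2/l^2)$ in this range. The left side therefore equals
$$2F_q(S)+\langle T(l)+dT'(l),w\rangle+18d^2\langle T'(l),z\rangle+O(d^2/l^2).$$
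Since $\|z\|_1=1$, we have $|\langle T'(l),z\rangle|\lesssim l^{-2}$. Hence $\langle T(l)+dT'(l),w\rangle\lesssim d^2/l^2$. Expanding $T(l+d)$ in the same way proves the claim. ∎

**Proposition 8.** *Let $m\in\mathcal M$ and $q,\hat q\in\mathcal Q$. Every maximizer $\hat S$ of $F_{\hat q}$ satisfies*
$$R_q(\hat S)\lesssim\mathcal B_{G_m}(q,\hat q)+m^{-2}.$$

*Proof.* Denote the right side by $\Delta$, and write $T=T^q$ and $\hat T=T^{\hat q}$. We have $L/N\lesssim m^{-2}$. The quadratic term of $G_m$ gives
$$\|q-\hat q\|_*/\sqrt m\le m\|q-\hat q\|_*^2+m^{-2}\le\Delta.\tag{11}$$

*Step 1: the block is nearly optimal.* Let $I$ be the block containing $l=|\hat S|$. It indexes a largest entry of $V(\hat q)$. Lemma 5 for the singleton $\{I\}$, together with (3), gives
$$\max_SF_q(S)-V_I(q)\lesssim\Delta.\tag{12}$$
If $I=\{0\}$, we are done. Let $I=\{l_0,\dots,l_1\}$ with $l_0\ge1$.

*Step 2: the deficiency is small throughout the block.* Fix $\lambda\in\{l_0,l_1\}$. Since $|\lambda-l|\le l/m$, Lemma 7 gives $\mathrm{def}_{\hat T(\lambda)}(\hat S)\lesssim m^{-2}$.

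Let $S_0$ consist of $l_0$ elements of $\hat S$ with the largest values of $\hat T_j(\lambda)$. A swap that strictly improves $S_0$ for $\hat T(\lambda)$ must bring in an element outside $\hat S$, so it is also a swap for $\hat S$. Hence $\mathrm{def}_{\hat T(\lambda)}(S_0)\lesssim m^{-2}$. Apply Lemma 5 to $v^q(\lambda)$, $v^{\hat q}(\lambda)$ and $S_0$, and divide by $l_0$. This gives $\mathrm{def}_{T(\lambda)}(S_0)\lesssim\Delta$.

Now consider disjoint swaps $(i,j)$ attaining $\mathrm{def}_{T(\lambda)}(\hat S)$. Those with $i\in S_0$ contribute at most $\mathrm{def}_{T(\lambda)}(S_0)$. There are at most $l_0/m$ others. By (2) and (11), they contribute at most
$$\mathrm{def}_{\hat T(\lambda)}(\hat S)+\sqrt{2l_0/m}\,\|T(\lambda)-\hat T(\lambda)\|_2\lesssim\Delta.$$
Thus $\mathrm{def}_{T(\lambda)}(\hat S)\lesssim\Delta$ at both endpoints of $I$.

For $l'\in I$, the bound (1) on second derivatives shows that $T(l')$ is within $O(m^{-2})$ in $\ell_1$ of a convex combination of $T(l_0)$ and $T(l_1)$. Since deficiency is convex and Lipschitz,
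$$\mathrm{def}_{T(l')}(\hat S)\lesssim\Delta\qquad\text{for all }l'\in I.\tag{13}$$

*Step 3: comparison within the block.* Let $S$ attain $V_I(q)$, and put $l'=|S|$. Choose a set $E$ of size $|l'-l|$, contained in $S\setminus\hat S$ if $l'\ge l$ and in $\hat S\setminus S$ otherwise. Then $S_1=\hat S\triangle E$ has size $l'$, the set $S_2=S\triangle E$ has size $l$, and $\mathbf 1_S-\mathbf 1_{S_1}=\mathbf 1_{S_2}-\mathbf 1_{\hat S}$. By (13),
$$F_q(S)-F_q(S_1)=\langle T(l'),\mathbf 1_{S_2}-\mathbf 1_{\hat S}\rangle\lesssim\Delta.$$
Since $\hat S$ maximizes $F_{\hat q}$ and $|E|\le l_0/m$, (2) and (11) give
$$F_q(S_1)-F_q(\hat S)\le F_{q-\hat q}(S_1)-F_{q-\hat q}(\hat S)\lesssim\|q-\hat q\|_*/\sqrt m\le\Delta.$$
Adding these two inequalities to (12) completes the proof. ∎

We can now state and prove the transfer bound.

**Theorem 9.** *For every $s\ge1$ and $\beta>0$, the surrogate (9) is smooth, convex and normalized, and has dimension $s^2+1$. With the decoder of Section 4.4, for all $r\in(0,1]$,*
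$$\omega(r)\le C_\beta\min\big\{r^{2/3}\ln^{10/3}(e/r),\ \ s\ln(es)\,r\big\},$$
*where $C_\beta$ depends only on $\beta$. In particular, the pair is calibrated for the $F_\beta$-measure.*

*Proof.* Only the bound remains to be shown. Fix $p$ and $u$, and let $q=\mathbf E_p\,a_y$ and $\hat q=\hat q(u)$. The expected loss is always at least $\mathbf E_pG(a_y)-G(q)$, with equality at any score in $\partial G(q)$. Therefore, by (10),
$$\begin{aligned}r_\psi(p,u)&=G(q)-G(\hat q)-\langle u,q-\hat q\rangle\\&\ge\gamma\,\frac{G_0(q)-\theta(q)}{sH_s}+\gamma\sum_{m\in\mathcal M}\frac{\mathcal B_{G_m}(q,\hat q)}{m\ln^5m}.\end{aligned}$$
Every term on the right is nonnegative. Apply (5) and Proposition 8 to $\mathrm{decode}(u)$, and take expectations over instances. This gives
$$\omega(r)\lesssim sH_s\,r,\qquad\omega(r)\lesssim m\ln^5(em)\,r+m^{-2}\quad(m\in\mathcal M).$$
The second bound extends to all real $m\ge1$. For $m<m_0$ it follows from $\omega\le1$. For $m_0\le m\le m_0s$ it follows by rounding down to a power of two. For $m>m_0s$ it follows from the first bound.

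Take $m=(r\ln^5(e/r))^{-1/3}$. If $m<1$, then $r^{2/3}\ln^{10/3}(e/r)>1\ge\omega(r)$. Otherwise $1\le m\le1/r$, and both terms of the second bound are at most $r^{2/3}\ln^{10/3}(e/r)$. ∎

**Remark.** The proof also gives $\|q-\hat q(u)\|_*^2\lesssim r_\psi(p,u)$. The surrogate therefore still estimates all $s^2+1$ statistics consistently.

## 6. A Lower Bound for All Convex Surrogates

We construct a distribution at which a chain of $n+1$ nested predictions is optimal. A good transfer bound forces the nearly optimal loss vectors at this distribution to occupy a certain volume. Permuting the chain gives $n!$ such distributions, and the normalization limits the total volume available.

**Additional notation.** Take integers $\Lambda,n,k$ with $0<k<n$ and $(\Lambda+1)n\le s$. Let $O\subseteq[s]\setminus[n]$ be a *core* of $\Lambda n$ labels, and put
$$\mathcal Y_0=\{O\}\cup\{O\cup Y:Y\subseteq[n],\ |Y|=k\},\qquad\mathcal P=\{x\in[0,1]^n:x([n])=k\}.$$
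Adding a true label or deleting a false one never lowers $F$. Hence replacing a prediction $S$ by $O\cup(S\cap[n])$ never lowers its score on $\mathcal Y_0$.

Given $\alpha\in(0,1)$, a distribution on $\mathcal Y_0$ has *type* $x\in\mathcal P$ if it gives $O$ probability $1-\alpha$ and $\mathbf E[\mathbf 1_Y\mid y\ne O]=x$. Every $x\in\mathcal P$ is the type of some distribution.

For $S=\{j_1<\dots<j_l\}\subseteq[n]$, let $\iota(S)=\sum_i(j_i-i)$. The summands are nonnegative and nondecreasing, so they form an integer partition. Hence at most $2^t$ sets of a given size have $\iota(S)=t$.

**Lemma 10.** *There are constants $\Lambda\in\mathbb N$ and $c_1>0$ such that, for all sufficiently large $n$, one can choose $k$, $\alpha\in[c_1,1)$ and $x^*\in\mathcal P$ with the following properties.*

*(a) $c_1\le x_j^*\le1-c_1$ for all $j$, and $x_j^*-x_{j+1}^*\ge c_1/n$ for $j<n$.*

*(b) Under a distribution of type $x^*$, all the predictions $O\cup[l]$, $0\le l\le n$, are optimal. For $S\subseteq[n]$, the regret of $O\cup S$ is at least $c_1\iota(S)/n^2$.*

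*Proof.* Fix $\tau\in(1/(1+b),1)$ and an integer $\Lambda\ge1$ with $\tau(1+1/\Lambda)<1$. Put $k=\lceil\tau n\rceil$, $d_0=(1+b)\Lambda n$ and $d_1=d_0+bk$. For real $l\in[0,n]$, define
$$X(l)=\frac{\Lambda n}{d_1}\,l+\rho\,\frac{l(d_1+l)}{d_0+l},$$
where $\rho$ is chosen so that $X(n)=k$. Since $\Lambda n/d_1\le1/(1+b)<\tau$ and $d_0\le d_1\le2d_0$, we have $\rho\asymp1$. Moreover,
$$X'(l)\ge\rho,\qquad-X''(l)=\frac{2\rho bkd_0}{(d_0+l)^3}\asymp\frac1n,\qquad X'(0)\le\Big(1+\frac n{d_0}\Big)\frac{X(n)}n\le\Big(1+\frac1\Lambda\Big)\frac kn.$$
The last quantity is bounded away from one for large $n$. So $x_j^*=X(j)-X(j-1)$ satisfies (a).

Define $\alpha$ by $(1-\alpha)/\alpha=(1+b)\rho$, so that $\alpha\asymp1$. If $|S|=l$, the expected score of $O\cup S$ is
$$(1+b)\alpha\Big[\frac{\rho d_0}{d_0+l}+\frac{\Lambda n+x^*(S)}{d_1+l}\Big]=(1+b)\alpha\Big[\rho+\frac{\Lambda n}{d_1}-\frac{X(l)-x^*(S)}{d_1+l}\Big].$$
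The difference $X(l)-x^*(S)$ vanishes for $S=[l]$, and by (a) it is $\gtrsim\iota(S)/n$ in general. Since $d_1+l\asymp n$, this proves (b), after decreasing $c_1$. ∎

**Proposition 11.** *There are constants $c>0$ and $n_0$ with the following property. Let $n_0\le n\le s/(\Lambda+1)$ and $M>0$. Suppose that a normalized convex surrogate and a decoder satisfy*
$$R_p(\mathrm{decode}(u))\le M\,r_\psi(p,u)+c/n^2\qquad\text{for all }p,u.\tag{14}$$
*Then $M\gtrsim n$.*

*Proof.* Take the objects of Lemma 10, and put $\epsilon=c/n^2$ and $\delta=2n\epsilon$. The constant $c\le1/2$ will be chosen in Steps 2 and 4.

Let $\Pi$ be the orthogonal projection onto $\mathcal H=\{\theta\in\mathbb R^n:\theta([n])=0\}$. We measure volume in $\mathcal H$ using the first $n-1$ coordinates. This measure is proportional to Euclidean volume, so it is invariant under permutations of $[n]$.

*Step 1: an invariant convex set.* Consider functions $\phi$ on $\mathcal Y_0$ of the form $\phi(O\cup Y)=\text{const}+\theta_\phi(Y)$ with $\theta_\phi\in\mathcal H$, where $\phi(O)$ is arbitrary. We call the uniquely determined vector $\theta_\phi$ the *slope* of $\phi$. The expectation of $\phi$ under a distribution of type $x$ depends only on $x$. Denoting it by $\phi[x]$, we have
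$$\phi[x]-\phi[x']=\alpha\langle\theta_\phi,x-x'\rangle.\tag{15}$$
For $S\subseteq[n]$, the function $\phi_S=F(\cdot,O\cup S)$ has this form, with slope
$$w_S=\frac{1+b}{d_1+|S|}\,\Pi\mathbf 1_S.$$

Let $\mathcal K$ be the set of functions of this form such that $\mathbf E_p\phi\le-M\inf_u\mathbf E_p\psi(y,u)$ for every distribution $p$ on $\mathcal Y_0$. This set is convex. Since $\psi$ is nonnegative and normalized, its members are nonpositive and it contains the constant function $-M$.

We claim that for each $\phi\in\mathcal K$ there is $S\subseteq[n]$ such that
$$\phi+\chi-\phi_S-2\epsilon\in\mathcal K\qquad\text{for all }\chi\in\mathrm{conv}\{\phi_{S'}:S'\subseteq[n]\}.\tag{16}$$
The quantity $\mathbf E_p[\phi+M\psi(\cdot,u)]$ is linear in $p$ on a compact simplex, and convex and continuous in $u$. By the minimax theorem (Sion, 1958), some $u$ satisfies $\phi+M\psi(\cdot,u)\le\epsilon$ on $\mathcal Y_0$. Put $S=\mathrm{decode}(u)\cap[n]$. Then (14) gives $\mathbf E_p[\chi-\phi_S]\le Mr_\psi(p,u)+\epsilon$ for every $p$ on $\mathcal Y_0$. Adding the two inequalities proves (16).

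*Step 2: each chain forces volume.* For $x\in\mathcal P$, let $\Gamma(x)=\sup_{\phi\in\mathcal K}\phi[x]\in[-M,0]$, and define the convex set
$$B(x)=\{\theta_\phi:\ \phi\in\mathcal K,\ \phi[x]\ge\Gamma(x)-\delta\}.$$
Fix $\phi^0\in\mathcal K$ with $\phi^0[x^*]\ge\Gamma(x^*)-2\epsilon$. Given $t\in[0,1]^{n-1}$, start from $\phi^0$ and apply (16) successively for $l=1,\dots,n-1$, with $\chi=(1-t_l)\phi_\emptyset+t_l\phi_{[l]}$. Let $S_l$ be the set supplied at step $l$.

By Lemma 10(b), step $l$ changes the value at $x^*$ by the regret of $O\cup S_l$, minus $2\epsilon$. The final value is therefore at least $\Gamma(x^*)-\delta+c_1n^{-2}\sum_l\iota(S_l)$. It is also at most $\Gamma(x^*)$. Since $w_\emptyset=0$, for $c\le c_1/2$ we obtain
$$\theta_{\phi^0}+\sum_lt_lw_{[l]}-\sum_lw_{S_l}\in B(x^*),\qquad\sum_l\iota(S_l)\le n.$$

We count the possible values of $\sum_lw_{S_l}$, listing the sets in order of size. There are at most $4^n$ lists of sizes and at most $4^n$ lists of values of $\iota$. Given both, there are at most $2^n$ choices of the sets. Hence $32^n$ translates of $B(x^*)$ cover the parallelepiped spanned by $w_{[1]},\dots,w_{[n-1]}$.

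In the first $n-1$ coordinates, the successive differences of the vectors $\Pi\mathbf 1_{[l]}$ form the matrix $\mathrm{Id}-\frac1n\mathbf 1\mathbf 1^\top$, whose determinant is $1/n$. So the parallelepiped has volume $\frac1n\prod_{l=1}^{n-1}\frac{1+b}{d_1+l}$. It follows that
$$\mathrm{vol}\,B(x^*)\ge(c_2/n)^{n-1},\tag{17}$$
where $c_2>0$ does not depend on $c$. After relabeling, the same argument proves (17) for every rearrangement of $x^*$.

*Step 3: the slopes are bounded.* Let $x$ be a rearrangement of $x^*$, and let $\phi$ witness that $\theta\in B(x)$. By Lemma 10(a), the point $x'=x+\frac{c_1}2\Pi\,\mathrm{sign}(\theta)$ lies in $\mathcal P$. Since $\phi[x']\le0$ and $\phi[x]\ge-M-\delta$, (15) gives
$$\|\theta\|_1\le2(M+\delta)/c_1^2.\tag{18}$$

*Step 4: packing.* An integer vector with $\|z\|_2^2\le n$ has $\|z\|_1\le n$, so there are at most $8^n$ such vectors in $\mathbb Z^n$. A greedy choice therefore gives at least $n!/8^n$ permutations of $[n]$ with pairwise squared distances greater than $n$. By Lemma 10(a), the corresponding rearrangements of $x^*$ satisfy $\|x-x'\|_2^2>c_1^2/n$.

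Take two of them, with $\theta\in B(x)$ and $\theta'\in B(x')$ witnessed by $\phi$ and $\phi'$. Adding $\phi[x]\ge\phi'[x]-\delta$ and $\phi'[x']\ge\phi[x']-\delta$ gives
$$\alpha\langle\theta-\theta',x-x'\rangle\ge-2\delta.$$
Let $\kappa>0$. If $\theta+\kappa\Pi x=\theta'+\kappa\Pi x'$, then $\kappa c_1^3/n<2\delta=4c/n$. Thus, provided $c\le\kappa c_1^3/4$, the sets $B(x)+\kappa\Pi x$ are pairwise disjoint.

By (18), they all lie in the $\ell_1$ ball of $\mathcal H$ with radius $\varrho=2(M+\delta)/c_1^2+\kappa n$. Comparing volumes,
$$\frac{(2\varrho)^{n-1}}{(n-1)!}\ge\frac{n!}{8^n}\Big(\frac{c_2}n\Big)^{n-1}.$$
Using $j!\ge(j/e)^j$, we get $\varrho\ge c_3n$, where $c_3>0$ depends only on $c_2$. Choose $\kappa=c_3/2$, and then choose $c$ small enough for the conditions above. This gives $M+\delta\ge c_1^2c_3n/4$. Since $\delta\le1$, the claim follows for large $n_0$. ∎

**Theorem 12.** *For every $\beta>0$ there is $c_\beta>0$ such that, for every $s\ge1$, every normalized convex surrogate of any dimension, and every decoder,*
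$$\omega(r)\ge c_\beta\min\{r^{2/3},\ sr\}\qquad\text{for all }r\in(0,1].$$

*Proof.* Fix $r$ and write $\omega=\omega(r)$. Consider any $p$ and $u$, and put $r'=r_\psi(p,u)$. If $r'\le r$, then $R_p(\mathrm{decode}(u))\le\omega$.

If $r'>r$, put mass $r/(2r')$ on an instance with label distribution $p$ and score $u$. Put the remaining mass on an instance whose conditional surrogate regret is at most $r/2$. The total surrogate regret is at most $r$, so $R_p(\mathrm{decode}(u))\le2\omega r'/r$. In both cases,
$$R_p(\mathrm{decode}(u))\le\frac{2\omega}r\,r_\psi(p,u)+\omega.\tag{19}$$

Take $u=0$, and let $p$ be the point mass at the complement of $\mathrm{decode}(0)$. The left side of (19) is one, and $r_\psi(p,0)\le1$. Hence $\omega/r\ge1/3$.

Now let $n=\lfloor\min\{s/(\Lambda+1),\sqrt{c/\omega}\}\rfloor$. If $n\ge n_0$, then (19) implies (14) with $M=2\omega/r$, so $\omega/r\gtrsim n+1$. If $n<n_0$, the same conclusion follows from $\omega/r\ge1/3$. Therefore $\omega/r\gtrsim\min\{s,\omega^{-1/2}\}$, which gives $\omega\gtrsim sr$ or $\omega\gtrsim r^{2/3}$. ∎

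**Remark.** By Theorems 9 and 12, a bound $\omega(r)\le Cr^a$ with $C$ independent of $s$ is achievable for every $0<a<2/3$ and for no $a>2/3$. The least achievable constant in a bound $\omega(r)\le Cr$ is $\Omega(s)$ and $O(s\ln(es))$.

## 7. Relationship with Earlier Transfer Bounds

**The bound of Zhang et al. (2020).** Suppose that a nonnegative $\lambda_0$-strongly proper composite binary loss is evaluated at a score encoding the probability $\pi$. Its values on the two labels are at least $\frac{\lambda_0}2(1-\pi)^2$ and $\frac{\lambda_0}2\pi^2$, which sum to at least $\lambda_0/4$. The vectors $a_\emptyset$ and $a_{[s]}$ differ in $s+1$ coordinates. So the surrogate of Theorem 2 satisfies
$$\max_y\psi(y,u)\ge\lambda_0(s+1)/8\qquad\text{for every }u.$$
After normalization, the right side of Theorem 2 is therefore $\gtrsim\sqrt{s\ln(es)\,r}$, wherever the origin is placed.

The dependence on $s$ alone is easy to remove. By (2), least squares in the norm $\|\cdot\|_*$ gives $O(\sqrt r)$. Theorem 9 removes this dependence and also improves the exponent, with the same number of scores. In exchange, (9) does not split into binary problems, and evaluating it requires solving a convex program over $\mathcal Q$.

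**The bound of Cao et al. (2025).** Their polyhedral term is the negative Bayes risk, here $\max_SF_q(S)$. Their decoder picks the heaviest prediction in a mixture of optimal predictions, and their constant is of the order of the affine dimension of the loss. For $F_1$, this dimension is $s^2-s+1$ (Zhang, 2026). In (4), the polytopes $Z_l$ absorb the rounding error within each size, so the pigeonhole step runs over only $s+1$ sizes.

Cao et al. also show that the average regret of their mixture is at most the surrogate regret. Thus Theorem 12 relies on the decoder being deterministic, as it is in Theorem 2.

## 8. Conclusion

Up to logarithmic factors, the optimal regret transfer of normalized convex surrogates for the multi-label $F_\beta$-measure is $\min\{r^{2/3},sr\}$. One smooth surrogate with $s^2+1$ scores attains this rate, up to those factors, for all $r$ simultaneously. We have not determined which logarithmic factors are necessary. Our results concern the transfer step only, and they leave open how quickly the surrogate regret can be reduced from data in a given function class.

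## References

Adler, R. L., Kitchens, B., Martens, M., Pugh, C., Shub, M., and Tresser, C. Convex dynamics and applications. *Ergodic Theory and Dynamical Systems*, 25, 2005.

Adler, R., Nowicki, T., Świrszcz, G., Tresser, C., and Winograd, S. Error diffusion on simplices: Invariant regions, tessellations and acuteness. Stony Brook IMS preprint, 2014.

Blondel, M., Martins, A. F. T., and Niculae, V. Learning with Fenchel–Young losses. *Journal of Machine Learning Research*, 21, 2020.

Cao, Y., Bao, H., Feng, L., and An, B. Establishing linear surrogate regret bounds for convex smooth losses via convolutional Fenchel–Young losses. In *NeurIPS*, 2025. arXiv:2505.09432.

Dembczyński, K., Waegeman, W., Cheng, W., and Hüllermeier, E. An exact algorithm for F-measure maximization. In *NIPS*, 2011.

Dembczyński, K., Jachnik, A., Kotłowski, W., Waegeman, W., and Hüllermeier, E. Optimizing the F-measure in multi-label classification: Plug-in rule approach versus structured loss minimization. In *ICML*, 2013.

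Frongillo, R. and Waggoner, B. Surrogate regret bounds for polyhedral losses. In *NeurIPS*, 2021.

Kuszmaul, W. Achieving optimal backlog in the vanilla multi-processor cup game. In *SODA*, 2020. arXiv:1910.13533.

Mao, A., Mohri, M., and Zhong, Y. Multi-label learning with stronger consistency guarantees. arXiv:2407.13746, 2024.

Mohri, M. and Zhong, Y. Linear-core surrogates: Smooth loss functions with linear rates for classification and structured prediction. arXiv:2604.27742, 2026.

Nowak-Vila, A., Bach, F., and Rudi, A. Sharp analysis of learning with discrete losses. In *AISTATS*, 2019. arXiv:1810.06839.

Osokin, A., Bach, F., and Lacoste-Julien, S. On structured prediction theory with calibrated convex surrogate losses. In *NIPS*, 2017.

Rockafellar, R. T. *Convex Analysis*. Princeton University Press, 1970.

Sion, M. On general minimax theorems. *Pacific Journal of Mathematics*, 8, 1958.

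Zhang, M. Exact rank and convex calibration dimension lower bounds for the multi-label F1 loss. arXiv:2608.08399, 2026.

Zhang, M., Ramaswamy, H. G., and Agarwal, S. Convex calibrated surrogates for the multi-label F-measure. In *ICML*, 2020. arXiv:2009.07801.
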